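\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Es}{\mathbb{E}^{*}}
\newcommand{\Ps}{\mathbb{P}^{*}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tot}[1]{\langle #1\rangle}

\begin{document}

\title{On Exceeding Half of Capacity with Greedy Maximal Scheduling under Independent Light-Tailed Arrivals and Standard Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under primary interference, greedy maximal scheduling (GMS) achieves at least half of the capacity region of any network.
Its worst-case fraction, the Local Pooling (LoP) factor, comes arbitrarily close to $1/2$, but the traffic that attains this factor is correlated across links.
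We show that one half is not the right guarantee for independent traffic.
Suppose that arrivals are independent across links, i.i.d.\ in time, and have uniformly light-tailed batches, as Bernoulli and Poisson arrivals do.
Suppose that ties between queues are broken in a fixed order, uniformly at random, or by the time since the last arrival and then at random.
Then GMS is stable on every graph whenever each node has load at most $1/2+c$, where $c>0$ depends only on the tail bound.
Moreover, the long-run backlog of a link sampled in proportion to its rate obeys a geometric tail bound that does not depend on the graph.
Our constant $c$ is very small, but it separates the throughput of GMS from the LoP factor in sufficiently dense Erd\H{o}s-R\'enyi and random geometric graphs.
The underlying finite-time bound needs some restriction on ties: on networks with parallel links, a state-dependent rule can hold any backlog level for an exponentially long time at loads arbitrarily close to $1/2$.
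\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} links that may transmit together under primary interference form a matching, and the \emph{capacity region} $\Lambda$ of the network is the convex hull of its matchings.
The same model describes an input-queued switch.
Serving a maximum weight matching in every slot stabilizes the interior of $\Lambda$ \cite{TE}.
Greedy Maximal Scheduling (GMS), also called Longest Queue First, is the usual cheap substitute.
It scans the links from the longest queue to the shortest and keeps each link whose endpoints are still free.

GMS always achieves half of $\Lambda$, and in simulations it usually achieves far more \cite{JLSa}.
Known examples of poor performance deliver packets to many links in lockstep, whereas simulations typically feed each link from its own independent source.
It is therefore natural to ask whether independence alone lifts the guarantee above one half, uniformly over all networks.

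\subsection{Related Work}

The guarantee of one half holds for maximal matchings in general; see Weller and Hajek \cite{WH}, Dai and Prabhakar \cite{DP}, and Lin and Shroff \cite{LS}.
Dimakis and Walrand \cite{DW} introduced Local Pooling (LoP), a condition on the graph under which GMS is optimal.
They also showed that randomness can help: under a rank condition, met by the $6$-cycle, GMS is optimal for nondegenerate independent arrivals even though LoP fails.
That condition gives no guarantee on general graphs.

Joo, Lin and Shroff \cite{JLSa,JLSb} defined the LoP factor $\sigma(G)$ and proved that it is the worst-case efficiency of GMS.
Their destabilizing traffic feeds entire maximal matchings at once.
They also proved $\sigma(G)\ge\Delta/(2\Delta-1)$ for maximum degree $\Delta$.
Li, Boyaci and Xia \cite{LBXa,LBXb} enlarged the guaranteed region using per-link factors and related refinements.
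Birand \emph{et al.} \cite{Bir} characterized the graphs with $\sigma=1$ and gave upper bounds on $\sigma$ for other graphs.

Wildman and Weber \cite{WW} studied $\sigma$ in Erd\H{o}s-R\'enyi (ER) and random geometric (RG) graphs.
They found that $1/2\le\sigma\le2/3$ with high probability in the regimes that have a giant component.
They also noted that the graphs on which GMS is optimal under random arrivals have not been characterized.

There is a related line of work on a single greedy matching.
Dyer and Frieze \cite{DF} showed that scanning edges in a uniformly random order may find only $1/2+o(1)$ of a maximum matching.
Aronson \emph{et al.} \cite{ADFS} beat one half by a small absolute constant with a modified algorithm.
Thus random tie-breaking does not by itself make the schedule of a given slot large.

\subsection{Motivation \& Contributions}

The results of \cite{WW} leave open whether a LoP factor near $1/2$ reflects the throughput of a large network with independent sources.
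We are not aware of a published guarantee for GMS that exceeds one half by a margin independent of the graph, even for Bernoulli arrivals in a switch.
We prove such a guarantee without modifying the algorithm.

Section~\ref{sec:model} defines the arrival processes and tie-breaking rules that we cover.
Section~\ref{sec:main} proves, for these processes and rules, that GMS is stable at node load $1/2+c$ on every graph (Theorem~\ref{thm:main}), with a backlog bound free of the network size (Corollary~\ref{cor:stable}).
We have not optimized $c$.
Section~\ref{sec:random} shows that $\sigma$ tends to $1/2$ in sufficiently dense ER and RG graphs, so that it stays a constant distance below the throughput under independent traffic (Corollary~\ref{cor:random}).
Section~\ref{sec:ties} shows, on networks with parallel links, that the bound of Theorem~\ref{thm:main} is false for arbitrary tie-breaking (Theorem~\ref{thm:ties}).
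Section~\ref{sec:conclusion} concludes, and the longer proofs are in the Appendix.

The proof inserts a packet into the history of the network and follows it until it is served.
Until then the packet has no effect on any schedule, however long it waits.
We borrow two standard devices.
One is the alternating-path comparison of two greedy matchings, as in \cite{KVV}.
The other is a change of measure at one arrival, a discrete form of the Mecke formula \cite{LP}.

\section{Model \& Definitions}\label{sec:model}

A \emph{network} is a finite graph $G=(V,E)$ without loops; parallel links are allowed.
Link $e$ holds $Q_e(t)$ packets at the start of slot $t=1,2,\dots$, and then receives $A_e(t)$ more.
We call $Y_e(t)=Q_e(t)+A_e(t)$ its \emph{level}.
Each link also has a tie-breaking \emph{key} $K_e(t)$, and its \emph{priority} is the pair $(Y_e(t),K_e(t))$, ordered lexicographically.

GMS scans the links of positive level in decreasing order of priority.
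It adds a link to the schedule $M(t)$ if neither endpoint is already covered.
Then
\begin{equation}
Q_e(t+1)=Y_e(t)-\one\{e\in M(t)\}.
\end{equation}
The initial state is arbitrary and deterministic.
We omit $t$ when only one slot is involved.

\begin{definition}[Independent $\beta$-Light Arrivals]\label{def:arr}
Let $\beta\ge2$.
The arrivals are \emph{independent and $\beta$-light} if the nonnegative integers $A_e(t)$ are independent over all $e$ and $t$, their laws do not depend on $t$, and
\begin{equation}\label{eq:light}
\E[A_e2^{A_e}]\le\beta\lambda_e,\qquad\text{where }\lambda_e=\E A_e .
\end{equation}
The \emph{load} of node $v$ is $\rho_v=\sum_{e\ni v}\lambda_e$.
\end{definition}

Bernoulli arrivals are $2$-light, Poisson arrivals with $\lambda_e\le1$ are $6$-light, and batches of at most $b$ packets are $2^b$-light.
Different links may have different laws, and the rates may be arbitrarily unequal.

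\begin{definition}[Standard Tie-Breaking]\label{def:ties}
A rule is \emph{fixed} if the keys $K_e$ are distinct constants.
It is \emph{symmetric} if
\begin{equation}
K_e(t)=\bigl(\varphi(N_e(t)),\,U_e(t)\bigr),
\end{equation}
ordered lexicographically.
Here $\varphi$ is a real function common to all links, $N_e(t)$ is the number of slots since $e$ last received a packet (or since slot $0$, if it has received none), and the $U_e(t)$ are i.i.d.\ uniform on $[0,1]$ and independent of the arrivals.
A rule is \emph{standard} if it is fixed or symmetric.
\end{definition}

The choice $\varphi\equiv0$ is uniformly random tie-breaking.
The choices $\varphi(N)=-N$ and $\varphi(N)=N$ favor the most and the least recently fed link, respectively.

We call the network \emph{stable} if $\limsup_T T^{-1}\sum_{t\le T}\E Q_e(t)$ is finite for every link and every initial state.

\begin{definition}[Efficiency under Independent Arrivals]
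For a given tie-breaking rule, $\gamma_\beta(G)$ is the supremum of those $\gamma\le1$ for which GMS is stable under all independent $\beta$-light arrivals with $\lambda\in\gamma\Lambda$.
\end{definition}

\begin{definition}[LoP Factor \cite{JLSa}]\label{def:lop}
Let $\mathcal C(F)$ be the convex hull of the maximal matchings of a graph $F$.
Then $\sigma(G)$ is the least $s$ such that $s\mu\ge\nu$ for some subgraph $F\subseteq G$ with at least one link and some $\mu,\nu\in\mathcal C(F)$.
\end{definition}

We have $1/2\le\sigma(G)\le\sigma(F)$ for every such subgraph $F$ \cite{JLSa}.

\section{Throughput in Arbitrary Graphs}\label{sec:main}

\begin{theorem}[GMS Exceeds One Half]\label{thm:main}
For every $\beta\ge2$ there is $\theta=\theta(\beta)\in(0,1/4)$ with the following property.
Put $z=1+\theta$, $g(0)=0$, and $g(k)=z^k$ for $k\ge1$.
Consider GMS with standard tie-breaking on any network with independent $\beta$-light arrivals and
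\begin{equation}
\rho_v\le\tfrac12+\theta^2\qquad\text{for all }v\in V.
\end{equation}
Then for every initial state and every $T\ge1$,
\begin{multline}\label{eq:main}
\sum_{t=1}^{T}\sum_{e}\lambda_e\,\E g(Q_e(t))\\
\le\frac1{\theta^{2}}\Biggl(\beta T\sum_e\lambda_e+\sum_e\sum_{j=1}^{Q_e(1)}z^j\Biggr).
\end{multline}
\end{theorem}

\begin{corollary}[Efficiency and Backlog]\label{cor:stable}
With standard tie-breaking, $\gamma_\beta(G)\ge1/2+\theta^2$ for every network $G$.
Under the hypotheses of Theorem~\ref{thm:main}, if $\lambda\ne0$, then for all $k\ge1$
\begin{equation}\label{eq:tail}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\sum_e\lambda_e\P(Q_e(t)\ge k)}{\sum_e\lambda_e}\le\frac{\beta}{\theta^{2}}\,z^{-k}.
\end{equation}
For fixed or uniformly random ties, $Q(t)$ is a Markov chain with a unique stationary law, which obeys the same tail bound.
\end{corollary}
\begin{IEEEproof}
If $\lambda\in\gamma\Lambda$, then $\rho_v\le\gamma$ for all $v$.
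Dividing \eqref{eq:main} by $T$ gives \eqref{eq:tail} and the stability of every link with $\lambda_e>0$.
The other queues never grow.
In the Markov case the time-averaged laws are therefore tight, and any limit point is stationary.
It is unique because a long run of slots without arrivals empties the network from any state.
\end{IEEEproof}

Taking $G=K_{n,n}$ shows that greedy longest-queue matching, with these arrivals and ties, achieves more than $50\%$ throughput in an $n\times n$ switch by a margin independent of $n$.

For the rest of this section, and in the corresponding proofs, we assume the hypotheses of Theorem~\ref{thm:main} and \emph{suppose that \eqref{eq:main} fails} for some $T$.
Set
\begin{equation}
\rho=\tfrac12+\theta^2,\qquad\delta=\theta^{1/3},\qquad\eta=\theta^{1/6},
\end{equation}
with $\theta$ so small that $\delta\le1/16$.
Constants in $O(\cdot)$ depend only on $\beta$.
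We obtain a contradiction for all sufficiently small $\theta$.

\subsection{Weights and Waste}

For a quantity $F$ defined in each slot, write $\tot{F}=\sum_{t=1}^T\E F(t)$.
Let
\begin{equation}
y_e=\tot{g(Q_e)},\qquad W=\sum_e\lambda_ey_e .
\end{equation}
Thus $W$ is the left side of \eqref{eq:main}.
It is finite by \eqref{eq:light}, and it is positive.

Regard each queue as a stack that is served from the top.
A packet at height $j$ has \emph{weight} $z^j$, and it keeps this weight until it leaves.
Let $S_e=\tot{g(Y_e)\one\{e\in M\}}$ be the expected weight served on $e$.
Let $L_e$ be the expected weight left on $e$ after slot $T$.
Put $S=\sum_eS_e$ and $L=\sum_eL_e$.

In each slot, let $H_v$ be the weight of the packet served at node $v$, with $H_v=0$ if $v$ is uncovered.
Define the \emph{waste} at a link $e=uv$ and at a node $v$ by
\begin{align}
X_e&=H_u+H_v-g(Q_e),\label{eq:X}\\
Z_v&=(\rho-\rho_v)H_v+\sum_{e\ni v}\lambda_eX_e.\label{eq:Z}
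\end{align}
Every link of positive level is either scheduled or blocked by a link of at least its own level.
Hence $\max(H_u,H_v)\ge g(Y_e)\ge g(Q_e)$, and
\begin{equation}\label{eq:Xmin}
X_e\ge\min(H_u,H_v)\ge0,\qquad Z_v\ge0 .
\end{equation}
When $Q_e\ge1$, define the integer \emph{gap} $a_e\ge0$ and the ratio $b_e\ge0$ by
\begin{equation}
\max(H_u,H_v)=z^{Q_e+a_e},\quad\min(H_u,H_v)=b_ez^{Q_e}.
\end{equation}

We sample a link, a slot and a history from the probability measure $\Ps$ given by
\begin{equation}
\Es[F]=\frac1W\sum_e\lambda_e\tot{g(Q_e)F_e}.
\end{equation}
The sampled link has $Q_e\ge1$, and we write $a,b,A$ for its $a_e,b_e,A_e$.
Given the sample, we also draw an auxiliary batch size $J\ge1$, equal to $j$ with probability $j\P(A_e=j)/\lambda_e$.
By \eqref{eq:light}, $\Es[2^J]\le\beta$.

\begin{lemma}[Waste Budget]\label{lem:budget}
Each of $L$, $\sum_e\lambda_e\tot{X_e}$ and $\sum_v\tot{Z_v}$ is $O(\theta W)$.
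Also
\begin{gather}
\sum_v\tot{H_v}=2S=(2+O(\theta))W,\label{eq:S}\\
\Es[b]=O(\theta),\qquad\Es[a]\le\Es\Bigl[\frac{J+1}2\Bigr]+O(\theta).\label{eq:gap}
\end{gather}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{prf:budget}.
\end{IEEEproof}

Let $\lambda_{uv}$ be the total rate of the links joining $u$ and $v$.
If $\lambda_{uv}>\delta$, we call these links and both of their endpoints \emph{heavy}.
A node $v$ is \emph{irregular} in a slot if it is heavy or $Z_v\ge\delta H_v$.
A scheduled link is irregular if one of its endpoints is, and \emph{regular} otherwise.

\begin{lemma}[Irregular Service Is Rare]\label{lem:irregular}
We have
\begin{equation}
\sum_v\tot{H_v\one\{v\text{ irregular}\}}=O(\delta W).
\end{equation}
Hence the expected weight served by irregular links is $O(\delta W)$.
Moreover, $\Ps(A\ge1)=O(\delta)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{prf:irregular}.
\end{IEEEproof}

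\subsection{Inserting Packets}

Consider two configurations $(Q,Y,K)$ and $(Q',Y',K')$ of one slot that agree on every link except $e$.
If $1\le Y_e<Y'_e=k$, we say that the second \emph{promotes $e$ to level $k$}.
A priority \emph{beats} a node if the node is uncovered or is covered by a link of lower priority.

\begin{lemma}[Promotion]\label{lem:promote}
Suppose that $e=uv$ is promoted to level $k$.
\begin{enumerate}
\item[(a)] We have $e\in M'$ if and only if $(k,K'_e)$ beats both $u$ and $v$ in the original configuration.
If $e\notin M'$, then $M'=M$.
\item[(b)] If $e\in M'$ and $e$ is regular after the promotion, then in the original configuration both endpoints $x\in\{u,v\}$ satisfy
\begin{equation}
H_x\ge z^k/2,\qquad Z_x\le4\delta z^k .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{prf:promote}.
\end{IEEEproof}

An inserted packet can thus be served regularly only when both of its endpoints would have been covered anyway, at comparable weights.
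By Lemma~\ref{lem:budget}, that is unusual for a typical link in a typical slot.

Let $K_e^+$ be the key that $e$ would have if it received packets in the current slot.
This is $K_e$ for a fixed rule and $(\varphi(0),U_e)$ for a symmetric rule.
Let $\mathcal W$ be the event that $(Q_e+J,K^+_e)$ beats both endpoints of the sampled link $e$.

\begin{proposition}[Fresh Batches Rarely Win]\label{prp:fresh}
Each of $\Ps(\mathcal W)$, $\Ps(J\ne1)$ and $\Ps(a\ne1)$ is $O(\eta)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{prf:fresh}.
\end{IEEEproof}

Only one scenario remains.
Packets arrive singly, and a typical link sits exactly one level below the link that blocks it.
A new packet then enters a tie, and it almost always loses.

\subsection{Resolving Ties}

Under a fixed rule, the packets served at a node have nearly the same distribution of keys as the packets arriving there.
So a new packet cannot lose almost every tie.

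\begin{proposition}[Fixed Rules]\label{prp:fixed}
Under a fixed rule, $\Ps(\mathcal W)\ge1/4-O(\eta)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{prf:fixed}.
\end{IEEEproof}

Under a symmetric rule, a packet may lose ties for a very long time.
However, its first chance to win at a node $u$ does not depend on which link at $u$ it joined.
In that slot, few links at $u$ have both endpoints covered at comparable weights.
It follows that single arrivals can account for only a small part of the traffic.

\begin{proposition}[Symmetric Rules]\label{prp:symmetric}
Under a symmetric rule, $\Ps(J=1)=O(\eta\log(1/\eta))$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{prf:symmetric}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $\theta$ small enough in terms of $\beta$.
Then Proposition~\ref{prp:fresh} contradicts Proposition~\ref{prp:fixed} for a fixed rule, and Proposition~\ref{prp:symmetric} for a symmetric rule.
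Hence \eqref{eq:main} cannot fail.
\end{IEEEproof}

\section{ER and RG Graphs}\label{sec:random}

We now return to the models of \cite{WW}.
The ER graph $G_{n,p}$ joins each pair of $n$ nodes independently with probability $p$.
The RG graph $G_{n,r}$ places $n$ independent uniform points in the unit square and joins the pairs at distance less than $r$.

For $k\ge2$, the middle-levels graph $B_k$ has as nodes the subsets of $\{1,\dots,2k-1\}$ of sizes $k-1$ and $k$, joined by inclusion.
The first two cases are familiar examples in the LoP literature \cite{DW,Bir}: $B_2$ is the $6$-cycle and $B_3$ is the Desargues graph.

\begin{lemma}[Middle-Levels Graphs]\label{lem:middle}
We have $\sigma(B_k)\le k/(2k-1)$.
If $k\ge3$, there are numbers $\alpha$ arbitrarily close to $1/(2k-1)$ for which the constant vector $\alpha\one$ is an interior point of $\mathcal C(B_k)$.
\end{lemma}
\begin{IEEEproof}
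See Appendix~\ref{prf:middle}.
\end{IEEEproof}

\begin{corollary}[Separation in ER and RG Graphs]\label{cor:random}
Let $G_n$ be $G_{n,p}$ with $p\ge n^{-o(1)}$, or $G_{n,r}$ with $nr^2\ge n^{-o(1)}$.
Then $\sigma(G_n)\to1/2$ in probability.
With standard tie-breaking, every realization satisfies $\gamma_\beta(G_n)\ge1/2+\theta(\beta)^2$.
\end{corollary}
\begin{IEEEproof}
For fixed $m$, the clique $K_m$ appears with probability tending to one in $G_{n,p}$ if $pn^{2/(m-1)}\to\infty$ \cite{ER}, and in $G_{n,r}$ if $n^mr^{2(m-1)}\to\infty$ \cite[Ch.~3]{Pen}.
Our hypotheses give these conditions for every $m$.
So $G_n$ contains any fixed $B_k$ with probability tending to one, and then $1/2\le\sigma(G_n)\le k/(2k-1)$.
The second claim is Corollary~\ref{cor:stable}.
\end{IEEEproof}

For RG graphs, this range includes the entire giant-component and connectivity regimes.

\section{Coordinated Tie-Breaking}\label{sec:ties}

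Guarantees based on LoP hold however ties are broken.
Our last result shows that \eqref{eq:main} does not.
A rule that sees all the queues can sustain the scenario left open by Proposition~\ref{prp:fresh}.

\begin{theorem}[Persistent Backlog under Coordinated Ties]\label{thm:ties}
For every $\varepsilon\in(0,1/2)$ there are $k\ge3$ and $\alpha,c_1>0$ such that the following holds for all large $m$.
Replace each edge of $B_k$ by $m$ parallel links with independent Bernoulli$(\alpha/m)$ arrivals.
Every node then has load at most $1/2+\varepsilon$.
There is a tie-breaking rule, depending only on the current levels, with the following property.
For each $\ell\ge1$ there is an initial state with all queues in $\{\ell,\ell+1\}$ from which, with probability at least $1-\exp(-c_1m)$, no queue falls below $\ell$ during the first $\exp(c_1m)$ slots.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{prf:ties}.
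\end{IEEEproof}

\begin{remark}
From the same initial state, \eqref{eq:main} would bound the probability that all queues remain at least $\ell$ for $T$ slots by
\begin{equation}
\frac{\beta}{\theta^{2}z^{\ell}}+\frac{z^2m}{\theta^3\alpha T}.
\end{equation}
This is small once $\ell$ and $T/m$ are large.
So no choice of $\theta$ makes Theorem~\ref{thm:main} true for all tie-breaking rules.
Theorem~\ref{thm:ties} uses parallel links, and it does not assert instability.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With independent light-tailed arrivals and standard tie-breaking, GMS exceeds half of capacity by a fixed margin on every network, and its rate-weighted backlog is bounded independently of the network.
In sufficiently dense random graphs, the LoP factor therefore underestimates the throughput under such traffic by a nonvanishing amount.

Our margin is far too small to explain simulated throughputs, and the best constant remains unknown.
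We also leave open whether the margin can be made independent of the tail bound, and whether coordinated tie-breaking can cause true instability at loads arbitrarily close to one half.

\appendix

\subsection{Ancillary Lemma}

The following alternating-path argument is used in the proof of Lemma~\ref{lem:promote}.

\begin{lemma}[Sensitivity of a Greedy Matching]\label{lem:path}
If $e=uv$ is promoted to level $k$, then
\begin{equation}
\sum_w|H'_w-H_w|\le2z^k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $C_j$ be the set of nodes covered by scheduled links of level at least $j$.
Then
\begin{equation}
H_w=\sum_{j\ge1}\bigl(g(j)-g(j-1)\bigr)\one\{w\in C_j\}.
\end{equation}
Clearly $C'_j=C_j$ for $j>k$.
It suffices to show that $C'_j$ and $C_j$ differ in at most two nodes for $j\le k$.

If $e\in M$, scanning $e$ earlier does not change the matching, so only $u$ and $v$ can differ.

If $e\notin M$, then $M$ is the greedy matching of $G-e$.
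Run this scan alongside the promoted scan, in their common order.
Just after $e$ is examined, the covered sets differ in at most two nodes.
A later link accepted by both scans, or by neither, leaves the difference unchanged.
A link accepted by exactly one scan has an endpoint that was covered only in the other scan.
That endpoint leaves the difference, and at most one node enters it.
So the difference never has more than two nodes.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:budget} (Waste Budget)}\label{prf:budget}

\begin{IEEEproof}
Let $I_e$ be the expected weight that arrives on $e$ in slots with $Q_e\ge1$, and let $I=\sum_eI_e$.
Since $A_e(t)$ is independent of $Q_e(t)$,
\begin{equation}\label{eq:Ie}
I_e=y_e\,\E\Biggl[\sum_{j=1}^{A_e}z^j\Biggr],\qquad\lambda_ey_e\le I_e\le S_e+L_e .
\end{equation}
Put $\mu=\Es[(J+1)/2]$, so that $\mu\le\beta$.
The binomial theorem gives $z^j\le1+j\theta+2^j\theta^2$.
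With \eqref{eq:light}, this yields
\begin{equation}\label{eq:I}
W\le I\le(1+\mu\theta+\beta\theta^2)W .
\end{equation}

Let $R$ be the weight of the initial packets plus the expected weight that arrives at empty queues.
Since $\sum_{j\le A_e}z^j\le A_e2^{A_e}$, $R$ is at most the expression in parentheses in \eqref{eq:main}.
As \eqref{eq:main} fails, $R<\theta^2W$.
Conservation of weight gives $S+L=I+R$.

Each scheduled link covers two nodes, so $\sum_v\tot{H_v}=2S$.
Summing \eqref{eq:X} against the rates gives
\begin{equation}
\sum_e\lambda_e\tot{X_e}+\sum_v(\rho-\rho_v)\tot{H_v}=2\rho S-W .
\end{equation}
Add $2\rho L$ to both sides and use \eqref{eq:I}:
\begin{multline}\label{eq:budget}
\sum_e\lambda_e\tot{X_e}+\sum_v(\rho-\rho_v)\tot{H_v}+2\rho L\\
=2\rho(I+R)-W\le\bigl(\mu\theta+O(\theta^2)\bigr)W .
\end{multline}
All three terms on the left are nonnegative, and $\sum_v\tot{Z_v}$ is at most twice their sum.
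This proves the first assertion.
Equation \eqref{eq:S} follows from $S=I+R-L$.

Finally, when $Q_e\ge1$,
\begin{equation}
X_e=g(Q_e)(z^{a_e}-1+b_e)\ge g(Q_e)(\theta a_e+b_e).
\end{equation}
So \eqref{eq:budget} gives $\theta\Es[a]+\Es[b]\le\mu\theta+O(\theta^2)$, which implies \eqref{eq:gap}.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:irregular} (Irregular Service Is Rare)}\label{prf:irregular}

\begin{IEEEproof}
When a link $e$ joining $u$ and $v$ is scheduled, \eqref{eq:Xmin} gives $X_f\ge g(Y_e)$ for every link $f$ joining $u$ and $v$.
Hence
\begin{equation}
\delta\sum_{e\text{ heavy}}S_e\le\sum_f\lambda_f\tot{X_f}=O(\theta W).
\end{equation}
Using \eqref{eq:Ie}, $L=O(\theta W)$ and $\theta=\delta^3$, we obtain
\begin{equation}\label{eq:heavy}
\sum_{e\text{ heavy}}\lambda_ey_e=O(\delta^2W).
\end{equation}
A link that is not heavy receives packets with probability at most $\delta$, independently of $Q_e$.
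Together with \eqref{eq:heavy}, this gives $\Ps(A\ge1)=O(\delta)$.

Next, $\tot{H_u}+\tot{H_v}=\tot{X_e}+y_e$ for $e=uv$.
Therefore
\begin{equation}
\delta\sum_{v\text{ heavy}}\tot{H_v}\le\sum_{e\text{ heavy}}\lambda_e\bigl(\tot{X_e}+y_e\bigr)=O(\delta^2W).
\end{equation}
The remaining irregular nodes contribute at most $\delta^{-1}\sum_v\tot{Z_v}=O(\delta^2W)$.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:promote} (Promotion)}\label{prf:promote}

\begin{IEEEproof}
(a) The links whose priority exceeds $(k,K'_e)$ are scanned first in both configurations, with identical outcomes.
Link $e$ enters $M'$ exactly when none of those accepted covers $u$ or $v$.
This is the stated condition.
If it fails, both scans reject $e$, and both return the greedy matching of $G-e$.

(b) Fix an endpoint $x$.
We have $H'_x=z^k$, and $H_x\le z^k$ by (a).
Rewrite \eqref{eq:Z} as
\begin{equation}
Z_x=\rho H_x+\sum_w\lambda_{xw}H_w-\sum_{f\ni x}\lambda_fg(Q_f).
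\end{equation}
Since $x$ is not heavy, every $\lambda_{xw}$ is at most $\delta$.
By Lemma~\ref{lem:path}, the promotion decreases the first sum by at most $2\delta z^k$.
It increases the second sum by at most $\lambda_eg(Q'_e)\le\delta z^k$.
Regularity now gives
\begin{equation}
\delta z^k>Z'_x\ge Z_x+\tfrac12(z^k-H_x)-3\delta z^k .
\end{equation}
Both $Z_x$ and $z^k-H_x$ are nonnegative.
Hence $Z_x\le4\delta z^k$ and $H_x\ge(1-8\delta)z^k\ge z^k/2$.
\end{IEEEproof}

\subsection{Proposition~\ref{prp:fresh} (Fresh Batches Rarely Win)}\label{prf:fresh}

\begin{IEEEproof}
Fix a link $e$, a slot, and $j\ge1$.
Let $\mathcal E_{e,j}$ be the event that $Q_e\ge1$, $A_e=0$, $b_e<1/2$, and $(Q_e+j,K_e^+)$ beats both endpoints of $e$.
On this event, change $A_e$ from $0$ to $j$.
This promotes $e$.
By Lemma~\ref{lem:promote}(a) the link is then scheduled, and by Lemma~\ref{lem:promote}(b) it is irregular, because $b_e<1/2$.

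The variable $A_e$ is independent of all the other random inputs.
Therefore
\begin{multline}
\P(A_e=j)\,\tot{g(Q_e)\one\{\mathcal E_{e,j}\}}\\
\le\tot{g(Y_e)\one\{A_e=j,\ e\in M\text{ is irregular}\}}.
\end{multline}
Sum over $e$ and $j$, and apply Lemma~\ref{lem:irregular}:
\begin{equation}
\Es\bigl[J^{-1}\one\{\mathcal W,\ A=0,\ b<1/2\}\bigr]=O(\delta).
\end{equation}
Since $\Ps(A\ge1)+\Ps(b\ge1/2)=O(\delta)$, we get $\Es[J^{-1}\one\{\mathcal W\}]=O(\delta)$.
Also $\Es[J^3]\le4\Es[2^J]\le4\beta$.
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:win}
\Es[J\one\{\mathcal W\}]=O(\delta^{1/2})=O(\eta).
\end{equation}
In particular, $\Ps(\mathcal W)=O(\eta)$.

If $a<J$, then $\mathcal W$ holds.
So \eqref{eq:win} gives $\Es[(J-a)^+]=O(\eta)$.
Now take expectations in the identity
\begin{equation}
\frac{J-1}2+(a-J)^+=a-\frac{J+1}2+(J-a)^+ .
\end{equation}
By \eqref{eq:gap}, the right side has expectation at most $O(\eta)$.
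Both terms on the left are nonnegative, so $\Es[J-1]$ and $\Es|a-J|$ are $O(\eta)$.
As $a$ and $J$ are integers, the remaining claims follow.
\end{IEEEproof}

\subsection{Proposition~\ref{prp:fixed} (Fixed Rules)}\label{prf:fixed}

\begin{IEEEproof}
We bound the following quantity from both sides:
\begin{equation}
\Gamma=\sum_u\ \sum_{\substack{e,f\ni u\\K_f<K_e}}\lambda_eS_f .
\end{equation}

For the upper bound, write $\Gamma=\sum_e\lambda_e\tot{\Gamma_e}$.
Here $\Gamma_e$ is the sum of $H_u$ over those endpoints $u$ of $e$ that are covered by a link of smaller key than $e$.
We always have $\Gamma_e\le X_e+g(Q_e)$.

Suppose that $Q_e\ge1$, $a_e=1$, $b_e<1/2$, and $(Q_e+1,K_e)$ does not beat both endpoints.
The endpoint with the smaller value of $H$ is beaten, since $b_e<1/2$.
So the other endpoint is covered at level $Q_e+1$ by a link of larger key than $e$, and it contributes nothing to $\Gamma_e$.
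In this case $\Gamma_e\le X_e$ by \eqref{eq:Xmin}.
If $(Q_e+1,K_e)$ does beat both endpoints, then $\mathcal W$ holds for every value of $J$.
Hence, by Lemma~\ref{lem:budget} and Proposition~\ref{prp:fresh},
\begin{align}
\Gamma/W&\le O(\theta)+\Ps(a\ne1)+\Ps(b\ge\tfrac12)+\Ps(\mathcal W)\nonumber\\
&=\Ps(\mathcal W)+O(\eta).\label{eq:upper}
\end{align}

For the lower bound, let $f\ni u$.
By \eqref{eq:X}, $y_f\ge\tot{H_u}-\tot{X_f}$.
Thus \eqref{eq:Ie} gives
\begin{equation}
S_f\ge\lambda_f\tot{H_u}-\lambda_f\tot{X_f}-L_f .
\end{equation}
Each unordered pair of distinct links at $u$ occurs once in the definition of $\Gamma$.
Using $\rho_u\le1$ and Lemma~\ref{lem:budget} for the error terms, we get
\begin{equation}
\Gamma\ge\frac12\sum_u\tot{H_u}\Biggl(\rho_u^2-\sum_{e\ni u}\lambda_e^2\Biggr)-O(\theta W).
\end{equation}
Here $\rho_u^2\ge1/4-2(\rho-\rho_u)$.
Also $\sum_{e\ni u}\lambda_e^2$ is at most $1$ if $u$ is heavy, and at most $\delta$ otherwise.
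By \eqref{eq:S}, \eqref{eq:budget} and Lemma~\ref{lem:irregular}, it follows that $\Gamma\ge(1/4-O(\delta))W$.
Comparison with \eqref{eq:upper} completes the proof.
\end{IEEEproof}

\subsection{Proposition~\ref{prp:symmetric} (Symmetric Rules)}\label{prf:symmetric}

\begin{IEEEproof}
Call a packet \emph{single} if it arrives in a slot $s\le T$ on a link $e$ with $A_e(s)=1$ and $Q_e(s)\ge1$.
The expected weight of the single packets is
\begin{equation}\label{eq:single}
\sum_e\P(A_e=1)\,zy_e=zW\,\Ps(J=1).
\end{equation}
Call a single packet \emph{buried} if, by slot $T$, another batch arrives on its link while it is still waiting.

Packets that are not served by slot $T$ have expected weight at most $L=O(\theta W)$.
Packets served by an irregular link have expected weight $O(\delta W)$.
It remains to bound the buried packets, and the unburied packets served by a regular link.
Links with $\lambda_e=0$ contribute nothing.
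For the others put $p_e=\P(A_e\ge1)$, so that $0<p_e\le\lambda_e\le2/3$ and
\begin{equation}\label{eq:ratio}
\P(A_e=1)/\P(A_e=0)\le3p_e\le3\lambda_e .
\end{equation}

\emph{Step 1: Buried packets.}
For a link $e$ and a slot $t$, let $\mathcal B$ be the following event: $Q_e(t)\ge2$; there is a last slot $s<t$ in which $e$ received packets; $A_e(s)=1$; and $e$ was not scheduled in slots $s,\dots,t-1$.
A single packet first becomes buried in slot $t$ exactly when $\mathcal B$ holds and $A_e(t)\ge1$.
Its weight is then $g(Q_e(t))$.
Since $A_e(t)$ is independent of the past, the expected buried weight is
\begin{equation}
\sum_ep_e\tot{g(Q_e)\one\{\mathcal B\}}\le W\,\Ps(\mathcal B).
\end{equation}

Let $\kappa=\log(1/\eta)$ and $m_e=\lceil\kappa/p_e\rceil$.
We cover $\mathcal B$ by three events.

First, the event that $a\ne1$ or $A\ge1$ in slot $t$ has $\Ps$-probability $O(\eta)$.

Second, suppose that $\mathcal B$ holds with $t-s>m_e$.
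Then $e$ received nothing in slots $t-m_e,\dots,t-1$.
This run of empty slots has probability $(1-p_e)^{m_e}\le\eta$, is independent of $Q_e(t-m_e)$, and forces $Q_e(t)\le Q_e(t-m_e)$.
Summing over $t$ shows that this case has $\Ps$-probability at most $\eta$.

Third, suppose that $\mathcal B$ holds with $t-s\le m_e$, $a_e(t)=1$ and $A_e(t)=0$.
Then $e$ is not scheduled in slot $t$ either, since otherwise its gap would be $0$.
Change $A_e(s)$ from $1$ to $0$, keeping all other arrivals and all the variables $U$.
By Lemma~\ref{lem:promote}(a) and induction, the schedules in slots $s,\dots,t$ do not change.
In the new history $Q_e(t)$ is smaller by one, it is still positive, and $a_e(t)=2$.
For each $t$ there are at most $m_e$ choices of $s$.
By \eqref{eq:ratio}, this case has $\Ps$-probability at most
\begin{equation}
\frac1W\sum_e\lambda_e\cdot3p_em_e\cdot z\,\tot{g(Q_e)\one\{a_e=2\}}.
\end{equation}
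Since $p_em_e\le\kappa+1$, this is at most $3z(\kappa+1)\Ps(a=2)=O(\kappa\eta)$.

The expected buried weight is therefore $O(\kappa\eta W)$.

\emph{Step 2: A coupling for unburied packets.}
Let $\omega$ be a history of the network.
Let $\tilde U(1),\dots,\tilde U(T)$ be additional independent uniform variables.
Form a history $\omega^{e,s}$ from $\omega$ by setting $A_e(s)=1$ and replacing $U_e(t)$ by $\tilde U(t)$ for all $t\ge s$.
The same sequence $\tilde U$ is used for every pair $(e,s)$.
The history $\omega^{e,s}$ has the law of a history conditioned on $A_e(s)=1$, and it is independent of the value of $A_e(s)$ in $\omega$.

Let $\mathcal D=\mathcal D(e,s)$ be the following event.
In $\omega$ we have $Q_e(s)\ge1$ and $A_e(s)=0$; in $\omega^{e,s}$ the inserted packet is never buried and is served by a regular link in some slot $t\le T$.
By \eqref{eq:ratio}, the expected weight of the unburied single packets with regular service is at most
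\begin{equation}\label{eq:D}
3zW\,\Ps(\mathcal D),
\end{equation}
where $\Ps$ now samples $(e,s,\omega)$ and, independently, $\tilde U$.

Suppose that $\mathcal D(e,s)$ holds, and put $k=Q_e(s)+1$.
In each slot $r\in[s,t]$ of $\omega^{e,s}$, link $e$ has priority
\begin{equation}
\pi_{k,s}(r)=\bigl(k,(\varphi(r-s),\tilde U(r))\bigr),
\end{equation}
which does not otherwise depend on $e$.
The link is not scheduled in slots $s,\dots,t-1$ of $\omega^{e,s}$.
By Lemma~\ref{lem:promote}(a) and induction, $\omega$ and $\omega^{e,s}$ have the same schedules in those slots.
In every slot of $[s,t]$, the configuration of $\omega^{e,s}$ is thus obtained from that of $\omega$ by promoting $e$ from level $k-1$ to level $k$.

\emph{Step 3: The first favorable slot.}
Fix $\omega$, $\tilde U$, a slot $s$, a level $k$, and a node $u$.
All values of $H$, $X$ and $Z$ below refer to $\omega$.
Call a slot $r\in[s,T]$ \emph{favorable} if $\pi_{k,s}(r)$ beats $u$ in $\omega$, and
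\begin{equation}
H_u(r)\ge z^k/2,\qquad Z_u(r)\le4\delta z^k .
\end{equation}
Let $\tau$ be the first favorable slot, if there is one.
Its definition involves no particular link at $u$.

Let $e=uv$ be any link with $Q_e(s)+1=k$ for which $\mathcal D(e,s)$ holds, and let $t$ be the slot in which its inserted packet is served.
By Lemma~\ref{lem:promote}, slot $t$ is favorable.
So $\tau$ exists and $\tau\le t$.
We claim that $H_v(\tau)\ge z^k/2$.
If $\tau=t$, this is Lemma~\ref{lem:promote}(b).
If $\tau<t$, the promoted link is rejected in slot $\tau$ although its priority beats $u$.
By Lemma~\ref{lem:promote}(a) it fails to beat $v$, so $H_v(\tau)\ge z^k$.

In both cases \eqref{eq:Xmin} gives $X_e(\tau)\ge z^k/2$.
On the other hand, $\sum_{e\ni u}\lambda_eX_e(\tau)\le Z_u(\tau)\le4\delta z^k$.
Hence
\begin{equation}\label{eq:few}
\sum_{e\ni u}\lambda_e\one\{Q_e(s)+1=k,\ \mathcal D(e,s)\}\le8\delta .
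\end{equation}

If $a_e(s)=1$, some endpoint $u$ of $e$ has $H_u(s)=z^{Q_e(s)+1}$.
At each node $u$ covered in slot $s$, apply \eqref{eq:few} with the one value of $k$ for which $z^k=H_u(s)$.
This gives
\begin{equation}
\sum_e\lambda_eg(Q_e(s))\one\{\mathcal D,\,a_e(s)=1\}\le8\delta\sum_uH_u(s).
\end{equation}
Take expectations and sum over $s$.
By \eqref{eq:S}, $\Ps(\mathcal D,\ a=1)=O(\delta)$.
Since $\Ps(a\ne1)=O(\eta)$, the weight in \eqref{eq:D} is $O(\eta W)$.

Altogether, the single packets have expected weight $O(\kappa\eta W)$.
Comparison with \eqref{eq:single} proves the proposition.
\end{IEEEproof}

\subsection{Lemma~\ref{lem:middle} (Middle-Levels Graphs)}\label{prf:middle}

\begin{IEEEproof}
Color each edge by the element in which its two endpoints differ.
The edges of color $i$ form a matching.
It leaves uncovered the $(k-1)$-sets that contain $i$ and the $k$-sets that omit $i$.
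No two of these are adjacent, so the matching is maximal but not perfect.
Averaging over the colors gives $\one/(2k-1)\in\mathcal C(B_k)$.
The graph is bipartite and $k$-regular, so it splits into $k$ perfect matchings and $\one/k\in\mathcal C(B_k)$.
Definition~\ref{def:lop} now gives the first claim.

Let $k\ge3$.
We show that $\mathcal C(B_k)$ has full dimension.
Suppose that an edge weighting $w$ gives every maximal matching the same weight.
Take distinct edges $uv$ and $uv'$.
Let $P$ be the set of neighbors of $v$ or $v'$ other than $u$, and let $F=B_k-\{u,v,v'\}$.
Any two nodes of $B_k$ have at most one common neighbor.
So each node of $P$ has $k-1\ge2$ neighbors in $F$, and each node of $F$ has at most two neighbors in $P$.
By Hall's theorem, some matching of $F$ covers $P$.
Extend it to a maximal matching $M_0$ of $F$.

Both $M_0+uv$ and $M_0+uv'$ are maximal in $B_k$, so $w_{uv}=w_{uv'}$.
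By connectivity, $w$ is constant.
There are maximal matchings of different sizes, so $w=0$.
Thus $\mathcal C(B_k)$ has full dimension, and the average of all maximal matchings is an interior point.
By edge-transitivity, this average is a multiple of $\one$.
Mixing it, with any small positive weight, into $\one/(2k-1)$ gives the required interior points.
\end{IEEEproof}

\subsection{Theorem~\ref{thm:ties} (Persistent Backlog under Coordinated Ties)}\label{prf:ties}

\begin{IEEEproof}
By Lemma~\ref{lem:middle}, choose $k\ge3$, $\alpha>0$ and $r\in(0,1]$ such that $k\alpha\le1/2+\varepsilon$ and $\mathcal C(B_k)$ contains the Euclidean ball of radius $r$ about $\alpha\one$.
Let $d$ be the number of edges of $B_k$.
For all $D\in\mathbb R^d$,
\begin{equation}\label{eq:ball}
\max_F\ D\cdot(\one_F-\alpha\one)\ge r\|D\|,
\end{equation}
where $F$ ranges over the maximal matchings of $B_k$.
Put $C=2d+2$ and $x=r/(8dC)$.
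We call the $m$ copies of edge $i$ its \emph{bundle}.

The rule is as follows.
With $\ell_0=\min_eY_e$, compute
\begin{equation}\label{eq:Di}
D_i=\sum_{e\text{ in bundle }i}(Y_e-\ell_0)-xm .
\end{equation}
Choose $F$ attaining the maximum in \eqref{eq:ball}.
Break ties in favor of the bundles of $F$, and then by index.

Start with $\lceil xm\rceil$ queues of each bundle at $\ell+1$ and the rest at $\ell$.
For the analysis, define $D$ by \eqref{eq:Di} with $\ell$ in place of $\ell_0$.
Let $\tau$ be the first slot in which $\|D\|>xm/2$.
Before $\tau$, and for large $m$, the sum in \eqref{eq:Di} lies between $1$ and $m-1$.
If all levels are at least $\ell$, each bundle therefore has a link at level $\ell$ and a link above it.
Then $\ell_0=\ell$, and no link at level $\ell$ is served, because a parallel link is scanned earlier.
By induction, no queue falls below $\ell$ up to slot $\tau$.

Let $N^+=\sum_e(Y_e-\ell-1)^+$ and $\Psi=\|D\|+CN^+$.
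Primes now denote values in the next slot, and expectations are conditional on a state before $\tau$.
At most $2xmd$ links lie above level $\ell$.
So arrivals increase $CN^+$ by at most $2xdC=r/4$ in expectation.

If $N^+=0$, all levels are $\ell$ or $\ell+1$, and GMS serves one link from each bundle of $F$ and no others.
By \eqref{eq:ball},
\begin{equation}
\E\|D'\|^2\le\|D\|^2-2r\|D\|+3d .
\end{equation}
Hence $\E\|D'\|\le\|D\|-r/2$ whenever $\|D\|\ge3d/r$.

If $N^+\ge1$, the link of highest priority is served, which decreases $CN^+$ by at least $C$.
Meanwhile $\E\|D'\|\le\|D\|+2d$.

In both cases, $\E\Psi'\le\Psi-r/4$ whenever $\Psi\ge3d/r$.
We finish with the standard exponential drift argument \cite{Haj}.
Let $\bar A$ be the total number of arrivals in the next slot.
Then $|\Psi'-\Psi|\le(C+1)(\bar A+d)$ and $\E\exp(\bar A)\le\exp(2d)$.
A second-order Taylor bound therefore gives constants $s,C'>0$, independent of $m$ and $\ell$, such that before $\tau$
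\begin{equation}
\E\exp(s\Psi')\le\exp(s\Psi)+C' .
\end{equation}
We may also take $C'\ge\E\exp(s\Psi(1))$.
Stopping at $\min(\tau,T)$ and applying Markov's inequality yields
\begin{equation}
\P(\tau\le T)\le C'T\exp(-sxm/2).
\end{equation}
The theorem follows with $c_1=sx/5$.
\end{IEEEproof}

\end{document}
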